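# Short Proofs for Blahut–Arimoto Algorithms on Broadcast Channels: Min–Max Formulas and Convergence under a Concavity Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dou, Liu, Niu, Bai, Han and Geng designed Blahut–Arimoto algorithms for the superposition coding, Marton and UV bounds of a finite-alphabet broadcast channel. Their convergence theorem assumes fixed multipliers, a positive initial distribution, and concavity on a connected superlevel set containing that distribution and a maximizer. We give one short proof of it for all three bounds, with the same O(1/N) estimate. The proof compares two functions that have a common minimizer, and it computes no gradient. We also prove their min–max formulas for the superposition coding and UV bounds, including the cardinality bounds, without the original analysis of corner points. Finally, we show that the concavity hypothesis for Marton's bound fails on the full probability simplex, except in degenerate cases.

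**Keywords:** Blahut–Arimoto algorithm; broadcast channel; superposition coding inner bound; Marton's inner bound; UV outer bound

## 1. Introduction

The broadcast channel $p(y,z|x)$ goes back to Cover [1], whose coding scheme gives the superposition coding inner bound (SCIB). Two other standard bounds on its capacity region are Marton's inner bound (MIB) [2] and the UV outer bound (UVOB) [3]. Each involves auxiliary random variables, and its evaluation is in general a non-concave maximization.

The Blahut–Arimoto (BA) algorithm [4,5] was adapted to degraded broadcast channels in [6]. In [7], Dou et al. treated general broadcast channels in two stages. They first expressed supporting hyperplanes as min–max problems (Theorems 3 and 4 there). They then showed that BA iterations solve the inner maximization under a concavity hypothesis (Theorem 5 for SCIB, Theorems 6 and 7 for the other bounds, and Corollaries 1–3 for the rates). We regard the convergence statement as their main theorem, but we reprove both stages.

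The standard convergence proof bounds the error at each step by a difference of two divergences and then sums over the steps, as Arimoto did [5]. The work lies in obtaining the one-step inequality. In [7], the entropy terms are differentiated to turn concavity into an inequality among five divergences, and the error is then expanded into the same five divergences. MIB and UVOB need their own, longer inequalities, and the proofs for them are omitted.

General treatments of BA algorithms have a corresponding step. In [8,9], a two-sided divergence inequality is assumed and must be checked for each objective. In [10], it is localized and deduced from concavity under a derivative identity. The recent short proof for wiretap channels in [11] uses an explicit gradient and a divergence identity. These BA analyses concern a single multiplicative update, while the UVOB algorithm couples two. Table 1 compares the proofs.

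**Table 1.** Routes to the one-step inequality.

| Reference | Domain of the hypothesis | What is needed |
|---|---|---|
| [7] | superlevel component | gradients and two divergence expansions for each bound |
| [8,9] | whole domain | a divergence inequality for each objective |
| [10] | divergence ball | a derivative identity for each objective |
| [11] | whole face of the simplex | explicit gradient and a divergence identity |
| this paper | superlevel component | two functions with a common minimizer |

We remove this step. The inequality that makes the algorithm monotone (Lemma 1) already implies the one-step inequality, for all three bounds at once.

The ingredients have precedents. The closest in mechanism is the work of Léger and Aubin-Frankowski [12], who analyse gradient methods through touching surrogates and the five-point property of [13], under global hypotheses. That a smooth touching surrogate is tangent to the objective is standard in majorization–minimization [14]. The use of superlevel sets and their invariance come from [6,7,15]. Our contribution is to reduce the whole convergence theory of the BA iterations in [7] to Lemma 1.

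For the min–max formulas, [7] uses an equivalence of three rate regions, a case analysis of corner points, and a minimax result from [17]. The UVOB formula is attributed there to [16]. We need only a weighted sum of the defining inequalities in one direction and an explicit rate pair in the other. The exchange itself is the classical one of Fan [18], and we prove it by separation, as was done for Marton's sum rate in [19]. No lemma of [7] is assumed.

All alphabets are finite, logarithms are natural, and $\bar t:=1-t$. The letter $q$ denotes the joint distribution of $X$ and the auxiliary variables, and $(Y,Z)$ is generated from $X$ by the channel. We write $D(q\|q')$ for the Kullback–Leibler divergence, and $D_A(q\|q')$ for the divergence between the induced distributions of $A$.

Section 2 describes the algorithms and states Lemma 1. Section 3 gives the min–max formulas, and Section 4 gives the convergence theorem. These two sections are independent. Section 5 examines the hypothesis for MIB. The proofs are in the appendices.

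## 2. Mathematical Background of the Algorithms

### 2.1. Objective Functions

The algorithms of [7] maximize the following functions of $q$:

$$
\begin{aligned}
F(\alpha,q)&=\theta I(X;Y|U)+\bar\theta\bar\alpha I(U;Y)+\bar\theta\alpha I(U;Z),\\
F_0(\alpha,q)&=\bar\theta\bar\alpha I(X;Y)+\bar\theta\alpha I(X;Z),\\
M(\alpha,q)&=(\bar\theta-\alpha\theta)I(W;Z)+\alpha\theta I(W;Y)+\bar\theta I(V;Z|W)\\
&\quad+\theta I(U;Y|W)-\theta I(U;V|W),\\
G(\alpha,\beta,q)&=\bar\theta\alpha I(V;Z)+\bar\theta\bar\alpha I(X;Z|U)+\theta\beta I(U;Y)+\theta\bar\beta I(X;Y|V).
\end{aligned}
$$

The functions $F$ and $F_0$ belong to SCIB, and $F_0$ is $F$ with $U=X$. The function $M$ belongs to MIB. For these three, $\theta\in[0,\frac12]$ and $\alpha\in[0,1]$.

The function $G$ belongs to UVOB. Here $\theta\in[0,1]$, we put $a=\bar\theta\alpha$ and $b=\theta\beta$, and the multipliers range over

$$\Lambda=\{(\alpha,\beta)\in[0,1]^2:\ a+b\ge\max\{\theta,\bar\theta\}\}.$$

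The algorithms are defined from the following forms, which come from the chain rule:

$$
\begin{aligned}
F&=\bar\theta[H(U,X)-H(X|Y,U)-\bar\alpha H(U|Y)-\alpha H(U|Z)]\\
&\quad-(\bar\theta-\theta)[H(Y|U)-H(Y|X)],\\
F_0&=\bar\theta[H(X)-\bar\alpha H(X|Y)-\alpha H(X|Z)],\\
M&=\bar\theta[H(U,V,W,X)-H(X|U,V,W)-H(V|W,Z)]-\theta H(U|W,Y)\\
&\quad-(\bar\theta-\theta)H(U|V,W)-(\bar\theta-\alpha\theta)H(W|Z)-\alpha\theta H(W|Y),\\
G&=a[H(V,X)-H(X|Y,V)-H(V|Z)]-(a+b-\theta)[H(Y|V)-H(Y|X)]\\
&\quad+b[H(U,X)-H(X|Z,U)-H(U|Y)]-(a+b-\bar\theta)[H(Z|U)-H(Z|X)].
\end{aligned}\tag{1}
$$

Only the signs matter below. The terms $H(Y|X)$ and $H(Z|X)$ are linear in $q$, and every other conditional entropy is subtracted with a nonnegative weight.

### 2.2. The Iteration

Fix the multipliers and the alphabets, and let $f(q)$ be one of the four objectives. Given $q_{n-1}>0$, let $Q_n$ denote the conditional distributions that it induces. Replace every subtracted $H(A|B)$ in (1) by the cross entropy $-\mathbb E_q\ln Q_n(A|B)$, and call the result $f(q,Q_n)$. Each cross entropy is linear in $q$. It is finite, since an outcome possible under $q$ is possible under $q_{n-1}$.

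For the inner bounds, put $c=\bar\theta$. Collecting the linear terms defines a vector $d$, and with it the update:

$$f(q,Q_n)=c\,\mathbb E_q[d-\ln q],\qquad q_n=e^{d}/S.\tag{2}$$

Here and in (4), $S$ is the normalizing constant.

For UVOB, put $c=a+b$. The two lines of $G$ in (1) give

$$f(q,Q_n)=a\,\mathbb E_q[d_1(V,X)-\ln q(V,X)]+b\,\mathbb E_q[d_2(U,X)-\ln q(U,X)].\tag{3}$$

If $a$ or $b$ is zero, its whole line vanishes and we take the corresponding $d_i$ to be zero. With $S_1(x)=\sum_v e^{d_1(v,x)}$ and $S_2(x)=\sum_u e^{d_2(u,x)}$, the update is

$$q_n(u,v,x)=\frac{S_1(x)^{a/c}S_2(x)^{b/c}}{S}\cdot\frac{e^{d_1(v,x)}}{S_1(x)}\cdot\frac{e^{d_2(u,x)}}{S_2(x)}.\tag{4}$$

These are the inner loops of Algorithms 2–4 in [7]. In every case $q_n>0$, and the reported value is $f_n:=f(q_n,Q_n)$.

For $q'>0$, define

$$
\Delta(q\|q')=\begin{cases}c\,D(q\|q')&\text{for the inner bounds},\\ a\,D_{VX}(q\|q')+b\,D_{UX}(q\|q')&\text{for UVOB}.\end{cases}
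$$

This function is convex in $q$, and $0\le\Delta\le cD$. The next lemma (proof in Appendix A) contains all that we use about the iteration.

**Lemma 1.** *If $q_0>0$, then for every $n\ge1$ and every $q$,*

$$f(q)+\Delta(q\|q_n)\ge f_n,\qquad\text{with equality at }q=q_{n-1}.\tag{5}$$

## 3. Min–Max Formulas for Capacity Bounds

For a region $\mathcal R$ of nonnegative rate pairs and $\theta\in[0,1]$, the value of the supporting hyperplane is

$$\sigma=\sup_{(R_Y,R_Z)\in\mathcal R}\ \theta R_Y+\bar\theta R_Z.$$

In this section the auxiliary alphabets may have any finite size. For $\theta\le\frac12$, put $\kappa=(1-2\theta)/\bar\theta$.

Call a function of $q(u,v,x)$ *admissible* if it is a nonnegative combination of $I(U;Y)$, $I(U;Z)$, $I(X;Y|U)$, $I(X;Z|U)$ and the same four terms with $V$ in place of $U$. The following lemma collects two classical facts. It and the two theorems after it are proved in Appendix B.

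**Lemma 2.**

1. *If $L_1,\dots,L_m$ are admissible and $\min_iL_i(q)\le\sigma$ for all $q$, then some fixed convex combination of the $L_i$ is at most $\sigma$ for all $q$.*
2. *Every admissible function attains its supremum with $|\mathcal U|,|\mathcal V|\le|\mathcal X|$.*

### 3.1. Superposition Coding Inner Bound

Three descriptions of SCIB appear in [7], each a union over $q(u,x)$:

$$
\begin{aligned}
\mathcal A:&\quad R_Y\le I(X;Y|U),\quad R_Z\le\min\{I(U;Y),I(U;Z)\};\\
\mathcal B:&\quad R_Y\le I(X;Y|U),\quad R_Z\le I(U;Z),\quad R_Y+R_Z\le I(X;Y);\\
\mathcal C:&\quad R_Z\le I(U;Z),\quad R_Y+R_Z\le\min\{I(X;Y),\ I(X;Y|U)+I(U;Z)\}.
\end{aligned}
$$

The inclusions $\mathcal A\subseteq\mathcal B\subseteq\mathcal C$ are immediate. We do not need the reverse inclusions.

**Theorem 1** (Theorem 3 in [7]). *Let $\mathcal R$ be any of $\mathcal A,\mathcal B,\mathcal C$. If $\theta\ge\frac12$, then $\sigma=\max_{q(x)}\theta I(X;Y)$. If $\theta<\frac12$, then*

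$$
\sigma=\min_{\alpha\in[0,1]}\Phi(\alpha),\qquad
\Phi(\alpha)=\begin{cases}\max_{q(x)}F_0(\alpha,q),&\alpha\le\kappa,\\ \max_{q(u,x)}F(\alpha,q),&\alpha>\kappa,\end{cases}
$$

*and one may take $|\mathcal U|\le|\mathcal X|$.*

### 3.2. UV Outer Bound

UVOB consists of the nonnegative pairs that satisfy, for some $q(u,v,x)$,

$$
\begin{aligned}
R_Y&\le I(U;Y),\\
R_Z&\le I(V;Z),\\
R_Y+R_Z&\le I(U;Y)+I(X;Z|U),\\
R_Y+R_Z&\le I(V;Z)+I(X;Y|V).
\end{aligned}\tag{6}
$$

**Theorem 2** (Theorem 4 in [7]). *For UVOB and every $\theta\in[0,1]$,*

$$\sigma=\min_{(\alpha,\beta)\in\Lambda}\ \max_{q(u,v,x)}G(\alpha,\beta,q),$$

*and one may take $|\mathcal U|,|\mathcal V|\le|\mathcal X|$.*

## 4. Convergence Analysis

We return to fixed multipliers and alphabets. The main theorem (proof in Appendix C) covers all the algorithms of Section 2.2.

**Theorem 3** (Theorems 5–7 and Corollaries 1–3 in [7]). *Let $f$ be any of $F,F_0,M,G$. Let $q_0>0$ lie in a connected component $\mathcal T$ of a superlevel set $\{q:f(q)\ge k\}$, and let $q_*$ maximize $f$ over $\mathcal T$. Suppose that $f$ is concave on every segment joining $q_*$ to a point of $\mathcal T$. Then $f_n$ is nondecreasing, and for every $N\ge1$,*

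$$0\le f(q_*)-f_N\le\frac{\Delta(q_*\|q_0)}{N}\le\frac cN\,D(q_*\|q_0).\tag{7}$$

*In particular, $f_n$ converges to $f(q_*)$ from below.*

The idea is to read (5) as saying that the *previous* iterate $q_{n-1}$ minimizes $f+\Delta(\cdot\|q_n)$. It also minimizes $\Delta(\cdot\|q_{n-1})$, so the difference of these two functions is stationary there. That difference is $f$ plus a linear function. Concavity therefore makes its value at $q_*$ no larger than its value at $q_{n-1}$, and this is the one-step inequality.

**Remark 1.** In [7], $q_*\in\mathcal T$ is a global maximizer and $f$ is concave on all of $\mathcal T$, which is understood to be convex. These assumptions imply ours. The constants $c=\bar\theta$ and $c=\bar\theta\alpha+\theta\beta$ in (7) are those of Corollaries 1–3 there. The maximizer may lie on the boundary of the simplex, and the channel may have zero entries.

## 5. Discussion and Conclusions

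### 5.1. The Concavity Hypothesis for Marton's Inner Bound

Convexity of Marton's objective in the conditional distribution of the input is familiar, and it is exploited in [20]. It has the following consequence (proof in Appendix C).

**Proposition 1.** *Let $\theta\in(0,\frac12]$ and $|\mathcal U|\ge2$, and suppose that the rows of $p(y|x)$ are not all equal. If a component of a superlevel set of $M(\alpha,\cdot)$ contains a positive distribution, then it contains a nontrivial segment on which $M(\alpha,\cdot)$ is strictly convex.*

Thus Theorem 6 of [7] is true, but with the prescribed start $q_0>0$ its hypothesis holds only in degenerate cases.

For the inner bounds, our proofs never use that $q$ lives on a full product alphabet. They apply unchanged when $q$, the update (2) and the superlevel set are restricted to a fixed set of tuples, such as the graph of a map $x=\phi(u,v,w)$. There the hypothesis can hold. For example, take the channel with $X=(Y,Z)$, let $W$ be constant and let $X=(U,V)$. Then $M=(\bar\theta-\theta)H(V)+\theta H(U,V)$, which is concave.

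### 5.2. Conclusions

Inequality (5) gives the monotonicity of the BA iterations, the invariance of the superlevel component and, under the concavity hypothesis, the rate. Together with Theorems 1 and 2, this recovers Theorems 3–7 and Corollaries 1–3 of [7]. We have not treated the approximate estimates for the multiplier updates (Propositions 2–4 there), or the min–max formula for MIB, which [7] quotes from earlier work. Neither is used here.

## Appendix A. Proof of the Result in Section 2

**Proof of Lemma 1.** The update (2) gives $d=\ln q_n+\ln S$. The update (4) gives

$$a\,d_1(v,x)+b\,d_2(u,x)=a\ln q_n(v,x)+b\ln q_n(u,x)+c\ln S.$$

In both cases $f(q,Q_n)=c\ln S-\Delta(q\|q_n)$, and taking $q=q_n$ shows that $c\ln S=f_n$.

A cross entropy is at least the corresponding entropy, with equality when the two distributions agree. Hence $f(q)\ge f(q,Q_n)$, with equality at $q=q_{n-1}$. ∎

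## Appendix B. Proofs of Results in Section 3

**Proof of Lemma 2.** (1) Time-share finitely many distributions with a random index $J$, and take $(U,J)$ and $(V,J)$ as the auxiliary variables. The conditional terms are averaged. The other terms are at least their averages, since for example $I(U,J;Y)\ge I(U;Y|J)$.

So every point of the convex hull $K$ of the vectors $(L_1(q),\dots,L_m(q))$ is coordinatewise at most one of these vectors. Hence $K$ is disjoint from $(\sigma,\infty)^m$. Separating these two convex sets gives $\lambda\ne0$ with $\lambda\cdot t\le\lambda\cdot t'$ for all $t\in K$ and $t'\in(\sigma,\infty)^m$. Letting one coordinate of $t'$ grow shows that $\lambda\ge0$. Normalize $\sum_i\lambda_i=1$ and let $t'\to(\sigma,\dots,\sigma)$.

(2) This is Carathéodory's argument. By $I(U;Y)=I(X;Y)-I(X;Y|U)$ and its analogues, an admissible function has the form

$$\psi_0(q_X)+\sum_uq(u)\psi_1(q_{X|u})+\sum_vq(v)\psi_2(q_{X|v}).$$

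If more than $|\mathcal X|$ letters $u$ have positive probability, there is $\delta\ne0$ supported on them with $\sum_u\delta(u)q_{X|u}=0$. Summing over $x$ gives $\sum_u\delta(u)=0$, so $\delta$ takes both signs. Replacing $q(u)$ by $q(u)+t\delta(u)$ preserves $q_X$ and changes the function linearly in $t$. Move $t$ in a direction in which the function does not decrease, until one weight vanishes.

Repeat until at most $|\mathcal X|$ letters remain, do the same for $V$, and combine the results as $q(x)q(u|x)q(v|x)$. The supremum is then attained by compactness. ∎

If $\delta$ is also required to preserve $I(X;Y|U)$ and $I(X;Z|U)$, and likewise for $V$, the same reduction preserves every term using $|\mathcal X|+2$ letters. The regions of Section 3 are therefore compact, and $\sigma$ is attained.

**Proof of Theorem 1.** If $\theta\ge\frac12$, every pair in $\mathcal C$ satisfies $\theta R_Y+\bar\theta R_Z\le\theta(R_Y+R_Z)\le\theta I(X;Y)$. A constant $U$ gives the pair $(I(X;Y),0)\in\mathcal A$, which attains this bound.

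Let $\theta<\frac12$. For every $q$, the pair $\big(I(X;Y|U),\min\{I(U;Y),I(U;Z)\}\big)$ lies in $\mathcal A$, so $\min\{F(0,q),F(1,q)\}\le\sigma$. Since $F$ is affine in $\alpha$, Lemma 2(1) gives an $\alpha$ with $F(\alpha,q)\le\sigma$ for all $q$, including those with $U=X$. For this $\alpha$ we have $\Phi(\alpha)\le\sigma$.

Conversely, take any $\alpha$ and any pair in $\mathcal C$ with its distribution $q$, and put $s=\bar\theta\bar\alpha$. If $\alpha\le\kappa$, then $\theta\le s\le\bar\theta$. Using $R_Z\le I(U;Z)\le I(X;Z)$,

$$\theta R_Y+\bar\theta R_Z\le s(R_Y+R_Z)+(\bar\theta-s)R_Z\le F_0(\alpha,q).$$

If $\alpha>\kappa$, then $s<\theta$. The three inequalities of $\mathcal C$ give

$$\theta R_Y+\bar\theta R_Z\le sI(X;Y)+(\theta-s)[I(X;Y|U)+I(U;Z)]+(\bar\theta-\theta)I(U;Z)=F(\alpha,q).$$

Thus $\sigma\le\Phi(\alpha)$ for every $\alpha$. Lemma 2(2) gives the cardinality bound. ∎

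**Proof of Theorem 2.** For $(\alpha,\beta)\in\Lambda$, add the four inequalities (6) with the nonnegative weights

$$a+b-\bar\theta,\qquad a+b-\theta,\qquad\bar\theta-a,\qquad\theta-b.$$

The result is $\theta R_Y+\bar\theta R_Z\le G(\alpha,\beta,q)$. Hence $\sigma\le\max_qG(\alpha,\beta,q)$ on all of $\Lambda$.

For the converse we may assume $\theta\le\frac12$, by the symmetry between the receivers. The points $(1,1)$, $(1,0)$ and $(\kappa,1)$ lie in $\Lambda$. For any $q$, the least value of $G$ at these three points is $\theta r+\bar\theta I(V;Z)$, where

$$r=\min\{I(U;Y),\ I(X;Y|V),\ I(U;Y)+I(X;Z|U)-I(V;Z)\}.$$

This value is at most $\sigma$. Indeed, if $r\ge0$, then $(r,I(V;Z))$ satisfies (6). If $r<0$, this pair is dominated by $(0,I(X;Z))$, which satisfies (6) with $U$ constant and $V=X$.

Since $G$ is affine in $(\alpha,\beta)$ and $\Lambda$ is convex, Lemma 2(1) gives a point of $\Lambda$ with $\max_qG\le\sigma$. Lemma 2(2) gives the cardinality bounds. ∎

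## Appendix C. Proofs of Results in Sections 4 and 5

**Proof of Theorem 3.** The function $\Delta(\cdot\|q_n)$ is convex, nonnegative and zero at $q_n$. So for $q$ on the segment from $q_{n-1}$ to $q_n$, (5) gives

$$f(q)\ge f_n-\Delta(q\|q_n)\ge f_n-\Delta(q_{n-1}\|q_n)=f(q_{n-1}).$$

By induction, all these segments lie in $\mathcal T$. At their endpoints, (5) gives

$$f(q_{n-1})\le f_n\le f(q_n)\le f(q_*).\tag{A1}$$

Now put

$$h(q)=\big[f(q)+\Delta(q\|q_n)\big]-\Delta(q\|q_{n-1}).$$

Both the bracket and $\Delta(\cdot\|q_{n-1})$ are minimized at $q_{n-1}$, an interior point of the simplex. Both are differentiable there, since each probability in their entropy terms is positive there or identically zero. Hence $h$ is stationary at $q_{n-1}$.

The entropy terms of the two divergences cancel, so $h-f$ is linear. Therefore $h$ is concave on the segment from $q_{n-1}$ to $q_*$, and $h(q_*)\le h(q_{n-1})=f_n$. That is,

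$$f(q_*)-f_n\le\Delta(q_*\|q_{n-1})-\Delta(q_*\|q_n).$$

By (A1), the left side is nonnegative and nonincreasing in $n$. Summing over $n=1,\dots,N$ gives $N\,(f(q_*)-f_N)\le\Delta(q_*\|q_0)$, which is finite because $q_0>0$. ∎

**Proof of Proposition 1.** Let $q>0$ lie in the component. Fix $v$ and $w$, two letters $u_1\ne u_2$, and inputs $x_1,x_2$ with different rows of $p(y|x)$. For small $|t|$, form $q_t$ by adding $(-1)^{i+j}t$ to $q(u_i,v,w,x_j)$ for $i,j\in\{1,2\}$.

The distributions of $(U,V,W)$ and $(V,W,X)$ do not change. Hence

$$M(\alpha,q_t)=\text{constant}-\theta H(U,W,Y).$$

The distribution of $(U,W,Y)$ is a nonconstant affine function of $t$, so $M(\alpha,q_t)$ is strictly convex in $t$. On at least one side of $t=0$ it is therefore no smaller than $M(\alpha,q)$. The segment on that side lies in the component. ∎
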